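# Near-Optimal Bounds on the Size of World Models for Goal-Reaching Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an agent must know about its environment in order to achieve goals, a question raised by Richens et al. (2025) and phrased in terms of mutual information by Harwood et al. (2026). Their answers concern composite temporal goals, or one reward maximized exactly. We settle the question, up to logarithmic factors, for the basic task of reaching a requested state. In an MDP with $S$ states, $A$ actions and $N$ goals within $L$ expected steps, $\widetilde\Theta(\min\{NS,\,LSA/\varepsilon^2\})$ bits are necessary and sufficient for a small relative error $\varepsilon$. The lower bound holds even if the agent may practice for $\Theta(LS/\varepsilon^2)$ steps after seeing its goal. In large MDPs, $\widetilde\Omega(LSA)$ bits remain necessary when the agent may be polynomially slower than optimal. Our upper bound turns the test-and-regret argument for multi-goal stochastic shortest path of Cai et al. (2022) into a compression scheme.

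## 1 Introduction

An agent that can reach many goals must carry information about its environment. Richens et al. (2025) asked how accurate and comprehensive this implicit world model must be to support a given level of capability. They showed that competence on disjunctions of long temporal goals approximately determines every transition probability, whereas competence on one-step goals need not. Neither result covers the standard task of goal-conditioned reinforcement learning: reach a given state quickly.

For this task the deterministic case is simple. One shortest-path tree, of $O(S\log(SA))$ bits, serves all goals. In a stochastic environment the obvious representation is a table of one policy per goal, which has about $S^2$ entries when every state is a goal. We determine where the truth lies between these extremes.

**Related Work.** Harwood et al. (2026) proposed measuring a world model by its mutual information with the environment. They proved that, under a uniform prior, an exactly optimal policy for one reward carries $S\log_2A$ bits. This is the closest quantitative lower bound we know, and it does not grow with the number of goals, the horizon or the accuracy. Cifuentes (2026) and Nayebi (2026) extend the extraction theorem of Richens et al. Letcher et al. (2026) recover dynamics from $Q$-values, and Yamin et al. (2026) show that memory must distinguish environments that require incompatible actions.

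Learning to reach many goals was studied by Lim & Auer (2012), Cai et al. (2022) and Chen et al. (2023). Cai et al. proved matching sample bounds with leading term $LSA/\varepsilon^2$, but neither of their bounds determines memory. Their upper bound has lower-order terms larger than the policy table, and their hard instance is specified by $O(\log(SA))$ bits.

For discounted MDPs, storing independent samples gives a sparse model that suffices for planning (Sidford et al., 2018; Agarwal et al., 2020; Li et al., 2020). The order of our worst-case upper bound is therefore to be expected. The main new fact is that no representation is substantially smaller than the better of the table and such a sample.

| Result | Setting | Bits |
|---|---|---|
| Harwood et al. (2026) | one reward, exact optimality | $S\log_2A$ |
| Shortest-path tree | deterministic MDP | $O(S\log(SA))$ |
| Policy table | $N$ goals | $O(NS\log A)$ |
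| **Theorem 3.1** | $N$ goals, $\varepsilon\le1$ | $\widetilde O(LSA/\varepsilon^2)$ |
| **Theorem 4.1** | $N$ goals, small $\varepsilon$ | $\widetilde\Omega(\min\{NS,LSA/\varepsilon^2\})$ |
| **Theorem 4.2** | many goals, polynomial slowdown | $\widetilde\Omega(LSA)$ |

*Table 1: Information needed to act. Our results are in bold.*

### 1.1 Contributions

1. We give a deterministic encoding, `REPAIR`, from which near-optimal policies for all goals can be decoded. It stores $\widetilde O(L/\varepsilon^2)$ bits per nat of divergence between the environment and any prior model.
2. We prove a matching lower bound for arbitrary agents. With many goals, memory complexity has the same order as the sample complexity lower bound. The bound survives a long practice phase for each goal.
3. We show that in large MDPs even a polynomial slowdown saves only logarithmic factors over constant relative error.

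### 1.2 Main Difficulties and Technique Overview

**Using Regret to Bound Memory.** Cai et al. test one goal at a time and charge all failed tests to a single regret bound shared by the goals. We keep this structure and store only the failures. The model is tested on its own value function, which the decoder can recompute, so each failure takes $O(\log(SA))$ bits to record. A logarithmic test accounts for the variance of the value function and gives the factor $L$ in place of $L^2$.

**Packing Many Goals into One Transition.** The usual hard instances hide one number in a transition, which is expensive to estimate but cheap to store. We need each transition to hold about $L/\varepsilon^2$ independent bits, each of which matters for some goal. We superpose these bits using Walsh characters, and let the agent read any one of them through a butterfly network.

**Making Errors Compound.** For a large slowdown, the agent must be forced to pursue one goal for many steps. If the state records that goal, then transitions are no longer shared between goals. We let goals be lines in a finite plane, and record only a random point of the current line.

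## 2 Preliminaries

**Notations.** For a distribution $p$ and a function $V$, write $pV=\sum_sp(s)V(s)$. Scalar functions act on vectors entrywise. Information is measured in nats. For two kernels, $\mathrm{KL}(P\|Q)=\sum_{s,a}\mathrm{KL}(P_{s,a}\|Q_{s,a})$. A tilde hides powers of $\log(SA)$. The letters $c$ and $C$ denote sufficiently small and sufficiently large universal constants.

**Markov Decision Process.** Fix a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, an initial state $s_0$, and a set $\mathcal G\subseteq\mathcal S\setminus\{s_0\}$ of $N\geq1$ goals. An environment is a transition kernel $P$. Following Lim & Auer (2012), we make one assumption.

**Assumption 2.1.** There is an action RESET that moves every state to $s_0$.

Let $V_g^\pi(s)$ be the expected number of steps that $\pi$ takes to reach $g$ from $s$. Let $V_g^*(s)$ be its infimum over all randomized, history-dependent policies. For $L\ge1$ put
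$$\mathcal G_L(P)=\{g\in\mathcal G:V_g^*(s_0)\le L\}.$$

We say that *all states are incrementally $L$-controllable* if they can be ordered, starting from $s_0$, so that each is reached in at most $L$ expected steps by a policy that resets outside its predecessors. This is the multi-goal stochastic shortest path (SSP) setting of Cai et al.

**Agents and Their Memory.** An *agent* consists of a training map $P\mapsto Z$ and a decoder $(Z,g)\mapsto\pi_g$. Both may be randomized and computationally unbounded. The training map may read $P$ exactly, while the decoder sees only $Z$ and $g$. The policy $\pi_g$ may depend on its history.

**Definition 2.2.** An agent is *$\varepsilon$-competent* if, for every $P$ and every $g\in\mathcal G_L(P)$,
$$\Pr\big[V_g^{\pi_g}(s_0)\le(1+\varepsilon)L\big]\ge 1/2 .$$
Let $\mathsf{Mem}$ be the least $M$ such that some $\varepsilon$-competent agent has $Z\in\{0,1\}^M$.

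This requirement is deliberately weak, and our upper bound meets a much stronger one. Our lower bounds apply to $I(P;Z)$ for a suitable random $P$. They therefore bound $\mathsf{Mem}$, even when shared randomness is free.

An agent *with $T$ practice steps* may also interact with $P$ for $T$ steps, starting at $s_0$, after receiving $g$ and before choosing $\pi_g$. What it stores during practice is not counted.

### 2.1 Review of Prior Algorithms

The algorithm VALAE of Cai et al. (2022) works in rounds, following Lim & Auer (2012). Each round plans for the current goal in a shared model and tests the resulting policy. A success retires the goal. A failure improves the model and certifies a fixed amount of regret. Comparing the certified regret with an upper bound on the total regret limits the number of failures over all goals together.

## 3 Algorithms and Memory Bounds

Let $0<\varepsilon\le1$, and set
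$$\xi=1/\lceil12/\varepsilon\rceil,\qquad B=\lceil4L\rceil,\qquad\eta=\xi/B .$$
The encoder and decoder share a prior kernel $Q^0$ and an ordering of $\mathcal G$.

### 3.1 Planning in the Current Model

The subroutine `PLAN`$(Q,g)$ starts from $V\equiv0$, keeps $V(g)=0$, and repeats
$$V(s)\leftarrow\Big\lfloor\min\big\{B,\;1+\min_aQ_{s,a}V\big\}\Big\rfloor_\xi\qquad(s\ne g),$$
where $\lfloor\cdot\rfloor_\xi$ rounds down to a multiple of $\xi$. The iterates increase on a finite grid, so they reach a fixed point within $SB/\xi$ sweeps. The output is this fixed point $V$ and the policy $\pi(s)=\arg\min_aQ_{s,a}V$, with ties broken by a fixed rule.

### 3.2 Testing and Repairing the Model

**Algorithm 1: `REPAIR`**

1. Set $Q\leftarrow Q^0$, let $Z$ be an empty list, and let $g$ be the first goal.
2. *Planning.* Compute $(V,\pi)=$ `PLAN`$(Q,g)$.
3. *Testing.* For every $(s,a)$ and $\sigma\in\{\pm1\}$, compute
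$$\Delta_\sigma(s,a)=P_{s,a}\ln(1+\sigma\eta V)-\ln(1+\sigma\eta\,Q_{s,a}V).$$
4. *Failure round.* If some $\Delta_\sigma(s,a)>\eta\xi$, append one such tuple $(g,s,a,\sigma)$ to $Z$, set
$$Q_{s,a}(s')\leftarrow Q_{s,a}(s')\,\frac{1+\sigma\eta V(s')}{1+\sigma\eta\,Q_{s,a}V}\qquad\text{for all }s',$$
and return to step 2.
5. *Success round.* Otherwise set $\pi_g=\pi$. Return to step 2 with the next goal, or output $Z$ if none remains.

Only step 3 uses $P$. The decoder therefore recovers $\pi_g$ by replaying the entries of $Z$ for the goals up to and including $g$, and then calling `PLAN`.

The update is the Prod rule of Cesa-Bianchi et al. (2007). Describing an object by the queries on which a learner errs is an idea used by Aaronson (2005) and Hardt & Rothblum (2010). Fitting a model on its own value iterates appears in Farahmand (2018).

**Theorem 3.1 (Memory upper bound).** Suppose $\mathrm{KL}(P\|Q^0)<\infty$. Then `REPAIR` has at most $845\,L\,\mathrm{KL}(P\|Q^0)/\varepsilon^2$ failure rounds, each recorded in $O(\log(SA))$ bits. Its policies satisfy
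$$V_g^{\pi_g}(s)\le(1+\varepsilon)V_g^*(s)\qquad\text{for all }g\in\mathcal G_L(P),\ s\in\mathcal S .$$
For uniform $Q^0$, decoding takes time polynomial in $S,A,L,1/\varepsilon$. Moreover,
$$\mathsf{Mem}=O\Big(\min\Big\{NS\log A,\ \frac{LSA}{\varepsilon^2}\log S\,\log(SA)\Big\}\Big).$$

The proof is in Appendix B.

## 4 Minimax Lower Bounds for Goal-Reaching Agents

**Theorem 4.1 (Small error).** Assume $A\ge3$, $S\ge C$, $L\ge C\log S$ and $0<\varepsilon\le c$.

(a) There is a distribution over environments in which all states are incrementally $L$-controllable, such that every $\varepsilon$-competent agent has
$$I(P;Z)\ \ge\ c\,S\min\Big\{N,\ \frac S{\log S},\ \frac{LA}{\varepsilon^2}\Big\}.$$

(b) There is a distribution over environments for which the same bound holds for every $\varepsilon$-competent agent with $T\le cLS/\varepsilon^2$ practice steps.

Since $N<S$, Theorems 3.1 and 4.1 give, under these assumptions,
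$$\mathsf{Mem}=\widetilde\Theta\big(\min\{NS,\ LSA/\varepsilon^2\}\big).$$

For bounded $A$, the practice budget in (b) has the order of the leading term for learning a goal from scratch (Cai et al., 2022). An agent whose memory is below the threshold must pay this much for a new goal, however long it was trained.

**Theorem 4.2 (Large error).** Let $\varepsilon>0$ be arbitrary. Assume $A\ge3$, $L\ge C\log^2S$ and $N\ge C((1+\varepsilon)LA)^5$. There is a distribution over environments such that every $\varepsilon$-competent agent has
$$I(P;Z)\ge c\,LSA/\log^2S .$$

For $\varepsilon\ge c$, this matches Theorem 3.1 applied with accuracy $\min\{\varepsilon,1\}$. For example, if $N=S-1$ and $LA\le S^{1/10}$, then being $cS^{1/10}$ times slower than optimal needs essentially as much memory as being twice as slow.

Because the training map is arbitrary, the bounds also limit stronger forms of access to the environment.

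**Corollary 4.3.** Under the assumptions of Theorem 4.1, suppose an $\varepsilon$-competent agent computes a classical $Z$ from quantum queries, each of which applies a $P$-dependent unitary to $O(\log(SA))$ qubits. Then it needs $\widetilde\Omega(\min\{NS,LSA/\varepsilon^2\})$ queries.

*Proof.* Simulate each query by sending the register to a party who holds $P$ and receiving it back. If that party sends $w$ qubits in total, the receiver gains at most $2w$ bits of mutual information, whatever is sent in the other direction (Cleve et al., 1998). Apply Theorem 4.1(a). ∎

In contrast, a single discounted task admits a quantum algorithm with $1/\varepsilon$ dependence (Wang et al., 2021).

### 4.1 Proof Sketch

For Theorem 4.1, the agent is sent to a random decision state, chooses an action and receives a random *ticket*. A ticket is valid for a given goal with probability $O(1/L)$. If it is not valid, the agent must reset. Choosing the right sign of an action raises this probability by a factor $1+\Theta(\varepsilon)$, so a competent agent must know the sign at most decision states.

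One action can serve $\Theta(L)$ blocks of goals through disjoint rare events. Within a block it can serve $\Theta(1/\varepsilon^2)$ goals through orthogonal biases. Each decision state thus holds $\Theta(LA/\varepsilon^2)$ independent signs. The full proof is in Appendix C.

For Theorem 4.2, a wrong sign bars the desired goal with probability $1/k$ in each of $h$ layers. An uninformed agent gets through with probability $e^{-\Omega(h/k)}$. A polynomial slowdown is therefore forced with $k=\widetilde\Omega(L)$. The full proof is in Appendix D.

## 5 Conclusion

We determined, up to logarithmic factors, the worst-case information needed to reach goals near-optimally. With few goals, a table of policies is optimal. With many goals, the optimal size is $\widetilde\Theta(L/\varepsilon^2)$ bits per state-action pair. We leave open the exact logarithmic factors, the large-error regime with few goals, and whether the practice budget in Theorem 4.1(b) can be increased by a factor $A$.

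## A Basic Properties of Hitting Times and Information

**Lemma A.1.** Let $W:\mathcal S\to[0,\infty)$ satisfy $W(g)=0$. For $s\ne g$, define $\mathrm{gap}(s,a)=1+P_{s,a}W-W(s)$.

1. If all gaps are nonnegative and $V_g^\pi(s)<\infty$, then $V_g^\pi(s)-W(s)$ equals the expected sum of the gaps incurred before reaching $g$. In particular, $W\le V_g^*$.
2. If $\pi$, started at $s$, incurs only nonpositive gaps, then $V_g^\pi(s)\le W(s)$.

*Proof.* Let $(X_i,a_i)_{i\ge0}$ be the trajectory and $\tau$ the hitting time of $g$. Telescoping gives
$$\mathbb E[\tau\wedge t]+\mathbb E\,W(X_{\tau\wedge t})=W(s)+\mathbb E\sum_{i<\tau\wedge t}\mathrm{gap}(X_i,a_i).$$
Let $t\to\infty$. In case 1 the second term tends to zero, because $W$ is bounded and $\tau<\infty$ almost surely. In case 2 it is nonnegative and can be dropped. ∎

**Lemma A.2.** Let $X$ be uniform on $\{\pm1\}^n$, and let $Y$ determine a list of at most $\ell$ sign vectors. Let $E$ be the event that some vector in the list agrees with $X$ in at least $3n/4$ coordinates. Then
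$$I(X;Y)\ge\Pr(E)\,(n/8-\ln\ell)-\ln2 .$$

*Proof.* Under the product of the marginals, Hoeffding's inequality gives $E$ probability $p'\le\ell e^{-n/8}$. By data processing, $I(X;Y)$ is at least the divergence between Bernoulli laws with means $\Pr(E)$ and $p'$. This is at least $\Pr(E)\ln(1/p')-\ln2$. ∎

We also use the standard inequality $I(X_1,\dots,X_m;Y)\ge\sum_iI(X_i;Y)$ for independent $X_1,\dots,X_m$.

## B Proof of Theorem 3.1

**Lemma B.1 (Success rounds).** If a round with goal $g\in\mathcal G_L(P)$ succeeds, then $V_g^\pi\le(1+\varepsilon)V_g^*$ at every state.

*Proof.* For $s\ne g$, the fixed point of `PLAN` satisfies
$$Q_{s,a}V\ge V(s)-1\quad\text{for all }a,\tag{1}$$
$$Q_{s,\pi(s)}V\le V(s)-(1-\xi)\quad\text{if }V(s)<B.\tag{2}$$

On $[0,B]$ define $\phi_\sigma(v)=\ln(1+\sigma\eta v)/(\sigma\eta)$. Both functions vanish at zero and are increasing. Since $\eta B=\xi$,
$$\phi_+(v)\le v\le\phi_-(v),\qquad\phi_-'\le\frac1{1-\xi},\qquad\phi_+'\ge\frac1{1+\xi}.$$
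Passing the tests means that, for all $(s,a)$,
$$\phi_-(Q_{s,a}V)\le P_{s,a}\phi_-(V)+\xi,\qquad P_{s,a}\phi_+(V)\le\phi_+(Q_{s,a}V)+\xi.\tag{3}$$

By (1) and (3), for every $s\neq g$ and every $a$,
$$\phi_-(V(s))\le P_{s,a}\phi_-(V)+\xi+\frac1{1-\xi}\le P_{s,a}\phi_-(V)+1+3\xi .$$
Lemma A.1(1) with $W=\phi_-(V)/(1+3\xi)$ gives $V\le(1+3\xi)V_g^*$. By Assumption 2.1, $V_g^*\le L+1\le2L$. Hence $V\le 2.5L<B$, and (2) applies at every $s\ne g$.

By (2) and (3),
$$P_{s,\pi(s)}\phi_+(V)\le\phi_+(V(s))-\frac{1-\xi}{1+\xi}+\xi\le\phi_+(V(s))-(1-3\xi).$$
Lemma A.1(2) with $W=\phi_+(V)/(1-3\xi)$ now gives
$$V_g^\pi\le\frac V{1-3\xi}\le\frac{1+3\xi}{1-3\xi}V_g^*\le(1+8\xi)V_g^*\le(1+\varepsilon)V_g^*.\qquad∎$$

**Lemma B.2 (Failure rounds).** The number $r_f$ of failure rounds is at most $\mathrm{KL}(P\|Q^0)/(\eta\xi)$.

*Proof.* Define the regret of a failure round as the selected value $\Delta_\sigma(s,a)$. Each failure has regret greater than $\eta\xi$. If the round changes $Q$ to $Q'$, then
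$$\mathrm{KL}(P\|Q)-\mathrm{KL}(P\|Q')=P_{s,a}\ln\frac{Q'_{s,a}}{Q_{s,a}}=\Delta_\sigma(s,a).$$
The total regret of any initial sequence of failures, over all goals, therefore telescopes to at most $\mathrm{KL}(P\|Q^0)$. Comparing the two bounds proves the claim. ∎

Since $B\le5L$ and $\xi\ge\varepsilon/13$, we have $1/(\eta\xi)\le845L/\varepsilon^2$. Each entry of $Z$ has at most $2NSA$ possible values. For uniform $Q^0$ we have $\mathrm{KL}(P\|Q^0)\le SA\ln S$, which gives the second term in the bound on $\mathsf{Mem}$. Tabulating the policies gives the first.

Finally, each factor $1+\sigma\eta V(s')$ is an integer multiple of $\xi^2/B$. For uniform $Q^0$, all numbers in the replay are thus rationals of polynomial length, and decoding takes polynomial time. ∎

## C Analysis of the Lower Bound

We prove Theorem 4.1. Throughout Appendices C and D, two actions other than RESET are called $0$ and $1$, and every transition that we do not specify leads to $s_0$.

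### C.1 The Construction of Hard MDPs

**Parameters.** Put
$$\beta=64\varepsilon,\qquad p_0=\frac6{(1+\beta)L},\qquad N'=\min\Big\{N,\frac S{5(2\log_2S+3)}\Big\}.$$
Let $k=2^d$ be the largest power of two that is at most $\min\{N',\beta^{-2}\}$, and set
$$h=\Big\lfloor\min\Big\{\frac{N'}k,\frac L{12}\Big\}\Big\rfloor,\qquad b=\Big\lfloor\min\Big\{\frac{N'}{kh},\frac{A-1}2\Big\}\Big\rfloor,\qquad m=bhk .$$
Each rounding loses at most a factor of two, so
$$\frac18\min\Big\{N',\frac{L(A-1)}{24\beta^2}\Big\}\le m\le N'.\tag{4}$$
Also $d\le\log_2S\le L/8$.

Choose $m$ goals, called *targets*, and divide them into $bh$ blocks of size $k$. Index each block by $\{0,1\}^d$. Label $2b$ actions other than RESET as $(\alpha,\pm1)$ with $\alpha\in[b]$, and assign $h$ blocks to each pair $\alpha$.

**Tickets.** Each block has $2k$ tickets $u=(\sigma,z)\in\{\pm1\}\times\{0,1\}^d$. Define $\chi_i(u)=\sigma(-1)^{\langle i,z\rangle}$, and call $u$ *valid* for target $i$ of its block if $\chi_i(u)=1$. Walsh characters were used to encode bits in noisy averages by Dwork & Yekhanin (2008).

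Let $\lambda=\beta\sqrt k\le1$. For $y\in\{\pm1\}^k$, define
$$f_y=\frac1{\sqrt k}\sum_iy_i\chi_i,\qquad\rho_y=1-\lambda+\frac\lambda2(1+f_y)^2 .$$

**Lemma C.1.** The function $\rho_y$ is a probability density with respect to the uniform law on tickets. Under it, $\chi_i$ has mean $\beta y_i$. Its KL divergence from the uniform law, averaged over uniform $y$, is at most $\frac32\beta^2k$.

*Proof.* Clearly $\rho_y\ge0$. Under the uniform law the $\chi_i$ are orthonormal, and a product of an odd number of them has mean zero. Hence $\mathbb E\rho_y=1$ and $\mathbb E[\rho_y\chi_i]=\lambda y_i/\sqrt k=\beta y_i$.

The divergence is at most $\mathbb E(\rho_y-1)^2$. Since $\rho_y-1=\lambda(f_y+(f_y^2-1)/2)$, this equals $\lambda^2(1+(\mathbb Ef_y^4-1)/4)$. For each fixed ticket, the average of $f_y^4$ over $y$ is at most $3$. ∎

**Reading a ticket.** Each block has a butterfly with states $(r,\sigma,z)$ for $0\le r\le d$. Its layer $0$ consists of the tickets. For $r<d$, action $e\in\{0,1\}$ leads to
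$$\big(r+1,\ \sigma(-1)^{ez_{r+1}},\ z'\big),$$
where $z'$ is $z$ with its $(r+1)$-st bit replaced by $e$. Playing the bits of $i$ from ticket $u$ therefore leads to $(d,\chi_i(u),i)$.

The state $(d,+1,i)$ is the *door* of target $i$. There, action $0$ enters the target with probability $1/D$ and otherwise stays at the door, where $D=L/2+1-d$. The butterflies and targets use $(2d+3)m\le S/5$ states.

**Other states.** Reserve $s_0$, a blank state $\bot$, and $\lceil S/2\rceil$ states for a balanced binary tree, navigated by actions $0$ and $1$. The remaining $n\ge S/4$ states are *decision states* $x_1,\dots,x_n$. The tree has $\lceil S/2\rceil+1$ free outgoing edges. Attach one to each non-target state outside the tree.

At $s_0$, action $0$ leads to a uniformly random decision state. For part (a), action $1$ enters the root of the tree with probability $4/(3L)$ and otherwise stays at $s_0$. For part (b), action $1$ always stays at $s_0$.

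**Hidden signs.** Draw independent uniform signs $\theta_{j,g}$ for all $j\in[n]$ and all targets $g$. At $x_j$, action $(\alpha,\pm1)$ selects each of the $h$ blocks of pair $\alpha$ with probability $2p_0$. It then draws a ticket of that block from $\rho_{\pm y}$, where $y$ lists the signs $\theta_{j,g}$ of the block. With the remaining probability $1-2p_0h\ge0$, it leads to $\bot$.

Call the resulting kernel $P^\theta$, and let $P^0$ be the same kernel with uniform tickets. By Lemma C.1,
$$\mathbb E_\theta\,\mathrm{KL}(P^\theta\|P^0)\le2bn\cdot2p_0h\cdot\tfrac32\beta^2k\le36\beta^2mn/L.\tag{5}$$

### C.2 Competent Policies Know the Signs

Fix a target $g$ belonging to pair $\alpha$. The *correct* action at $x_j$ is $(\alpha,\theta_{j,g})$. It produces a ticket valid for $g$ with probability $p_0(1+\beta)=6/L$. Every other action does so with probability at most $6(1-\beta)/L$.

Call a butterfly state *live* if the door of $g$ can be reached from it within the butterfly. Define $W$ as follows.

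| State | $g$ | $s_0$ | $x_j$ | live, layer $r$ | tree | all others |
|---|---|---|---|---|---|---|
| $W$ | $0$ | $L$ | $L-1$ | $L/2+1-r$ | $D$ | $L+1$ |

The gaps of Lemma A.1 are all nonnegative:

- A deterministic move from $s$ to $s_0$ has gap $L+1-W(s)\ge0$. This is $1$ at $s_0$ and $2$ at a decision state.
- At $s_0$, action $0$ has gap $0$. In part (a), action $1$ has gap $1-\frac4{3L}(L-D)\ge\frac16$.
- At $x_j$, a paired action that gives a valid ticket with probability $p$ has gap $3-pL/2$. This is $0$ for the correct action and at least $3\beta$ otherwise.
- Moves between live states, and waiting at the door of $g$, have gap $0$.
- Each remaining move does not decrease $W$, so its gap is at least $1$.

Consider the policy that plays action $0$ at $s_0$, takes correct actions, redeems valid tickets and otherwise resets. It incurs only zero gaps, so $V_g^*(s_0)=L$ and $g\in\mathcal G_L(P^\theta)$.

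In part (a), the tree reaches each non-target state in at most $3L/4+\log_2S+1\le L$ expected steps. After $s_0$, order the tree by depth, then the other non-target states, then the targets. This ordering shows that all states are incrementally $L$-controllable.

An *attempt* is a visit to $s_0$ made before the first visit to a live state or to the tree. Draw the policy's coins in advance. At an attempt where it chooses action $0$, the policy then has a *plan*: the action it would take at each $x_j$ if that state came next. The attempt is *informed* if action $0$ is chosen and the plan is correct at no fewer than $3n/4$ decision states. Put $K=\lceil L/12\rceil$.

**Lemma C.2.** If $V_g^\pi(s_0)\le(1+\varepsilon)L$, then the expected number of informed attempts among the first $K$ is at least $K/4$.

*Proof.* The policy reaches $g$ almost surely, so attempts continue until it enters a live state or the tree. Each attempt is the last with conditional probability at most $6/L$. Thus each of the first $K$ attempts occurs with probability at least $1/2$.

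An uninformed attempt incurs a conditional expected gap of at least $\min\{1/6,3\beta/4\}=3\beta/4$. By Lemma A.1, the expected sum of all gaps is at most $\varepsilon L$. The expected number of uninformed attempts is therefore at most $4\varepsilon L/(3\beta)=L/48\le K/4$. ∎

### C.3 Counting Information

Take $T=0$ in part (a). Let $\kappa=\lfloor L/(14400\beta^2)\rfloor$. Our assumptions give $\kappa\ge L$ and $\kappa\ge6(T+K)/n$.

Let $\mathcal D$ contain $\kappa$ independent samples from each $\theta$-dependent row of $P^\theta$, drawn independently of $Z$ given $\theta$. By (5),
$$I(\theta;\mathcal D)\le\kappa\,\mathbb E_\theta\mathrm{KL}(P^\theta\|P^0)\le mn/400 .$$
Let $\omega$ contain the coins of the decoder, of its policies, and of all transitions that do not depend on $\theta$. Put $Y=(Z,\mathcal D,\omega)$. The variable $\omega$ is independent of $(\theta,Z,\mathcal D)$, and $Z$ and $\mathcal D$ are independent given $\theta$. Hence
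$$I(\theta;Y)\le I(\theta;Z)+mn/400.\tag{6}$$

Fix a target $g$. Generate the practice phase, and then a run of $\pi_g$, by consuming samples from $\mathcal D$. Use fresh samples if a row runs out. This process has the correct law. By competence and Lemma C.2, there is an index $e\le K$ such that attempt $e$ occurs and is informed with probability at least $1/8$.

During practice and before attempt $e$, decision states are entered only by uniform draws from $s_0$. There are at most $T+K$ such draws. A binomial variable with mean at most $\kappa/6$ reaches $\kappa$ with probability at most $2^{-\kappa}$. So the probability that attempt $e$ occurs after some row has run out is at most $n2^{-\kappa}\le1/16$.

Until a row runs out, the process is a function of $Y$ and $g$. Read off the signs of the plan at attempt $e$, using $+1$ wherever this is undefined or a row has already run out. This gives a function of $Y$ that agrees with $\theta_{\cdot,g}$ in at least $3n/4$ coordinates with probability at least $1/16$. By Lemma A.2,
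$$I(\theta_{\cdot,g};Y)\ge n/128-\ln2\ge n/200 .$$

The $m$ columns $\theta_{\cdot,g}$ are independent, so $I(\theta;Y)\ge mn/200$. Combining this with (6),
$$I(P;Z)=I(\theta;Z)\ge mn/400 .$$
With (4) and $n\ge S/4$, this proves both parts of Theorem 4.1. ∎

Comparing the last bound with (5) also shows that the rate of $L/\varepsilon^2$ bits per nat in Theorem 3.1 is optimal up to its logarithm.

## D Lower Bounds for Large Errors

We prove Theorem 4.2. The use of points on lines is borrowed from authentication codes (Gilbert et al., 1974).

**Parameters.** Put
$$T_0=\lfloor2(1+\varepsilon)L\rfloor,\qquad b=\lfloor(A-1)/2\rfloor,\qquad h=\lfloor L/(4\log_2L)\rfloor .$$
Let $k$ be the largest power of two that is at most $h/(8\ln(16T_0))$. Since $L\le S$ and $16T_0\le S$, we have $k=\Omega(L/\log^2S)$ and $k\ge2$.

Choose a prime $q$ between $\max\{bk,16T_0\}$ and twice that number, so that $q\le64(1+\varepsilon)LA$. Identify $[b]\times[k]$ with a set of slopes in $\mathbb F_q$. The targets are $bkq\le N$ goals, identified with the lines of $\mathbb F_q^2$ that have these slopes.

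**The construction.** The decision states are the triples $x=(r,w,j)\in[h]\times\mathbb F_q^2\times[n]$. We say that $x$ lies in layer $r$ and on every line through $w$. For each $x$ and each of the $bk$ target lines $g$ through it, draw an independent uniform sign $\theta_{x,g}$. The transitions are as follows.

1. The state $s_0$ is the root of a balanced binary tree in which the agent names any target line. It is then sent to a uniform decision state of layer $1$ on that line.
2. At $x=(r,w,j)$, action $(\alpha,\sigma)\in[b]\times\{\pm1\}$ draws a uniform line $g'$ through $w$ with slope in $\{\alpha\}\times[k]$. This line is *barred* if $\theta_{x,g'}\ne\sigma$.
3. The agent enters a binary tree of depth $\log_2k$, indexed by $r,w,\alpha$ and the barred line, if there is one. There it names one of those $k$ lines.
4. Naming the barred line leads to $s_0$. Naming another line leads to a uniform decision state of layer $r+1$ on that line, or to the corresponding target if $r=h$.

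The trees and targets use at most
$$hq^2b(k+1)(k-1)+2bkq\le3\cdot64^2(1+\varepsilon)^2A^3L^5\le S/4$$
states. Take $n$ as large as the remaining states permit, and leave any surplus states unused. Then $hq^2n\ge S/2$ and $n\ge L\ge2\ln S$.

For a target $g$ with slope in $\{\alpha\}\times[k]$, the *correct* action at a decision state $x$ on $g$ is $(\alpha,\theta_{x,g})$. A policy that takes correct actions and always names $g$ arrives within $\lceil\log_2(bkq)\rceil+h(1+\log_2k)\le L$ steps. Hence every target belongs to $\mathcal G_L(P)$. After an incorrect action, $g$ is barred or unavailable in that layer with probability at least $1/k$.

**Known layers.** Let $Y$ consist of $Z$ and the coins of the decoder and its policies, so that $I(\theta;Y)=I(\theta;Z)$. Fix a target $g$. Given $Y$, the policy $\pi_g$ is a deterministic function of the state sequence.

For each layer $r$, a state sequence of length at most $T_0$ defines a plan: the actions the policy would take if one of the $qn$ decision states of layer $r$ on $g$ came next. Call the layer *known* if some such plan is correct at no fewer than $3qn/4$ of these states. This event depends only on $(\theta,Y)$.

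There are at most $S^{T_0+1}$ sequences, and $(T_0+1)\ln S\le qn/16$. Let $\theta^{r,g}$ be the $qn$ signs of $g$ in layer $r$. By Lemma A.2,
$$I(\theta^{r,g};Y)\ge\Pr(r\text{ is known})\,qn/16-\ln2.\tag{7}$$

**Lemma D.1.** Fix $(\theta,Y)$ for which at most $h/2$ layers are known. Then $\pi_g$ reaches $g$ within $T_0$ steps with probability at most $1/8$.

*Proof.* Two distinct lines share at most one point. So the probability that, within $T_0$ steps, the agent names a line other than $g$ and lands on $g$ is at most $T_0/q\le1/16$.

Suppose this does not happen and $g$ is reached within $T_0$ steps. Naming $g$ in a layer requires being on $g$. By backward induction, the agent must have named $g$ at every stage since its last visit to $s_0$.

After $g$ is named successfully, the next decision state is uniform on $g$. If its layer is not known, the policy acts incorrectly with probability at least $1/4$. It then names $g$ successfully again with probability at most $1-1/(4k)$. There are at least $h/2$ such layers and at most $T_0$ possible starting times. The total probability is therefore at most $T_0e^{-h/(8k)}\le1/16$. ∎

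By competence and Markov's inequality, the agent reaches $g$ within $T_0$ steps with probability at least $1/4$. By Lemma D.1, more than half of the layers are known with probability at least $1/8$. Hence $\sum_r\Pr(r\text{ is known})\ge h/16$, and (7) gives
$$\sum_{r=1}^hI(\theta^{r,g};Y)\ge hqn/256-h\ln2\ge hqn/300 .$$

The vectors $\theta^{r,g}$ are independent over all layers and all $bkq$ targets. Therefore
$$I(P;Z)=I(\theta;Y)\ge\frac{bk\cdot hq^2n}{300}\ge\frac{bkS}{600}=\Omega\Big(\frac{LSA}{\log^2S}\Big).\qquad∎$$
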